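\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\vv}{\bm{v}}
\newcommand{\e}{\bm{e}}
\newcommand{\Ch}{\hat{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wpriv}{\bm{w}_{\mathrm{priv}}}
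\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf On the Optimal Convergence of Differentially Private Federated Learning on Non-Lipschitz Objectives, and the Critical Clipping Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Das, Hashemi, Sanghavi and Dhillon analyzed private federated averaging with clipping (\texttt{DP-FedAvg}) on smooth convex objectives that need not be Lipschitz. Their theorem bounds a surrogate for the excess loss, and we show that the excess loss itself can stay bounded away from zero under its hypotheses. We bound the \textit{actual excess loss} of the same algorithm, for \textit{every} clipping threshold, with local steps and partial participation. Heterogeneity enters only through the clients' gradients at the optimum. Suppose these have norm at most $\zeta$, the objectives are $L$-smooth, and the initial distance to the optimum is at most $D$. Then there is a critical per-step threshold of order $\max(\zeta,\sqrt{L\zeta D})$: above it clipping leaves no error floor, and below it an error floor is unavoidable, even on quadratics. We also determine, up to absolute constants and in the usual high-dimensional privacy regime, the minimax excess loss of private algorithms for \textit{every profile} of gradient norms at the optimum. \texttt{DP-FedAvg} attains it.
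\end{abstract}

\section{Introduction}
\label{sec:intro}
In federated learning (FL) \cite{mcmahan}, a server fits a model $\w\in\R^d$ to data that remain with $n$ clients. Client $i$ holds a loss $f_i$, and the goal is to minimize
\begin{equation}
f(\w):=\frac1n\sum_{i=1}^n f_i(\w).
\end{equation}
The standard method with a differential privacy (DP) guarantee is \texttt{DP-FedAvg} \cite{geyer}. In each round, some clients take $E$ local gradient steps and clip their updates to norm $C=\Ch E$. The server then moves along a noisy average of these updates. The noise grows with $C$, so a small threshold is desirable. However, clipping shrinks different clients by different factors, and the resulting average need not point towards a minimizer. If the $f_i$'s are Lipschitz, one can choose $C$ so large that nothing is clipped. Even for least squares, no such choice exists.

Das, Hashemi, Sanghavi and Dhillon \cite{das21} studied this algorithm assuming only that each $f_i$ is convex and $L$-smooth. Let $\w^*$ minimize $f$, let $\|\w_0-\w^*\|\le D$, and put $\Delta_i^*:=f_i(\w^*)-\inf f_i$. Let $\rho\asymp\sqrt{d\log(1/\delta)}/(n\varepsilon)$ be the usual price of $(\varepsilon,\delta)$-DP. For $\Ch\ge4\sqrt{L\max_i\Delta_i^*}$, their main theorem gives a bound of order $(\Ch D+\frac En\sum_i\Delta_i^*)\rho$. The quantity it bounds is an average over clients, in which an unclipped client contributes a multiple of $f_i(\w)-f_i(\w^*)$ and a clipped client contributes a multiple of its update norm. Terms of the first kind can be negative. So when clipping occurs, the theorem does not control the excess loss $f(\w)-f(\w^*)$. Later analyses of clipping do control the excess loss, but through bounds on the gradients, or on their dispersion, over a whole region (see Section~\ref{sec:related}).

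This leaves three questions. What is the excess loss of \texttt{DP-FedAvg} under convexity and smoothness alone? How large must the threshold be? Can any other private algorithm do better?

\medskip\noindent Our \textbf{contributions} answer them in turn.

\smallskip\noindent\textbf{(a)} Theorem~\ref{thm:main} shows that for \textit{every} $\Ch>0$, the excess loss of \texttt{DP-FedAvg} is
\[
\cO\Big(\Big(1+\frac{LD}{\Ch}\Big)D\big(\Ch\rho+b(\Ch)\big)\Big),
\]
where the bias $b(\Ch)$ is bounded explicitly in terms of the numbers $\zeta_i:=\|\nabla f_i(\w^*)\|$. No projection or error feedback is used. With full participation, the number of rounds scales as $\rho^{-1}$, compared with $\rho^{-2}$ in \cite{das21}.

\smallskip\noindent\textbf{(b)} We locate the \textit{critical clipping threshold}. Suppose $\zeta_i\le\zeta$ for all $i$, and let $C_\star:=\max(\zeta,\sqrt{L\zeta D})$. If $\Ch\ge8C_\star$, then $b(\Ch)=0$, although $C_\star$ can be far smaller than the gradients met during training. If $\Ch\le C_\star/10$, the excess loss can be $\Omega(LD^2\min(1,\zeta/\Ch))$, regardless of the number of rounds and the server's learning rate (Theorem~\ref{thm:floor}). This matches (a). The threshold allowed in \cite{das21} can leave an error that does not vanish with $\rho$ (Proposition~\ref{prop:old}).

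\smallskip\noindent\textbf{(c)} We find the \textit{minimax rate for every heterogeneity profile}. Given any bounds $z_1\ge\dots\ge z_n\ge0$ on the $\zeta_i$'s, the best excess loss achievable by an $(\varepsilon,\delta)$-DP algorithm is, up to absolute constants,
\begin{equation}
\label{eq:rate}
\mathcal R(\bm z):=LD^2\rho+\frac Dn\min\Bigg\{\sum_{i\le\lceil\rho n\rceil}z_i,\ \sum_{i=1}^n\min(z_i,LD)\Bigg\},
\end{equation}
provided that $\delta\le n^{-2}$ and $d\gtrsim\log(1/\delta)$. \texttt{DP-FedAvg} attains this rate (Theorems~\ref{thm:simple} and~\ref{thm:minimax}).

\section{Preliminaries}
\label{sec:prelim}
A differentiable function is \textit{$L$-smooth} if its gradient is $L$-Lipschitz. We make one assumption on the objectives.

\begin{assumption}
\label{asmp}
Each $f_i:\R^d\to\R$ is convex and $L$-smooth, and $f$ has a minimizer $\w^*$ with $\|\w_0-\w^*\|\le D$.
\end{assumption}

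\begin{definition}[\textbf{Heterogeneity}]
The heterogeneity of client $i$ is $\zeta_i:=\|\nabla f_i(\w^*)\|$.
\end{definition}
\noindent Smoothness gives $\zeta_i^2\le2L\Delta_i^*$, so our upper bounds can also be expressed through the quantities used in \cite{das21}. We do not need the $\Delta_i^*$'s to be finite.

\medskip\noindent\textbf{Differential Privacy (DP):} Two inputs $(f_1,\dots,f_n)$ are neighbors if they differ in one client. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\PP(\mathcal A(F)\in S)\le e^\varepsilon\PP(\mathcal A(F')\in S)+\delta$ for all neighbors $F,F'$ and all measurable $S$. Privacy is required on all tuples of convex $L$-smooth functions. Bounds on $D$ and on the $\zeta_i$'s are public parameters, and only the accuracy guarantees rely on their being correct.

\begin{definition}[\textbf{The Price of Privacy}]
With $q$ the absolute constant of Theorem~\ref{thm:dp}, let
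\[
\rho:=\frac{\sqrt{qd\log(1/\delta)}}{n\varepsilon}.
\]
Throughout, $0<\varepsilon\le1$, $0<\delta\le1/e$ and $\rho\le1$.
\end{definition}

\noindent\textbf{Notation:} Norms are Euclidean, $(t)_+:=\max(t,0)$, and $\clip(\bm u,c):=\bm u\min(1,c/\|\bm u\|)$ with $\clip(\bm0,c):=\bm0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. There are $K$ rounds, $E$ local steps per round, and $r\in[1,n]$ participating clients per round on average. Proofs are deferred to the Appendix.

\section{Related Work}
\label{sec:related}
\textbf{Private optimization beyond Lipschitzness:} For $G$-Lipschitz convex losses on a domain of diameter $D$, the optimal excess loss is of order $GD\rho$ \cite{bassily,steinke}. Projecting onto a ball therefore gives $\cO((LD+\max_i\zeta_i)D\rho)$ in our setting, with a threshold at which nothing is clipped. This special case of our rate is thus known for a projected algorithm. If only the $j$-th moment of the per-sample Lipschitz constants is at most $G^j$, the privacy cost on a bounded domain is $GD\rho^{1-1/j}$ up to logarithms \cite{lowy22,asi24}; see \cite{lowy26a,lowy26b} for pure and user-level DP. Without constraints, \cite{das23} obtain the exponent $1-\frac2{j+1}$, and $1-\frac1j$ under an additional growth condition. Under Assumption~\ref{asmp}, $G$ can be of order $LD$ even if all the $\zeta_i$'s vanish, so these results do not separate curvature from heterogeneity. Clipping at a high quantile is a known principle in private mean estimation \cite{amin}.

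\medskip\noindent\textbf{The bias of clipping:} Under bounded variance, \cite{koloskova} give tight bounds on the error floor of clipped SGD. The closest results for convex problems are \cite{khah,nekrasova}. They allow any threshold and hold with high probability, and \cite{nekrasova} includes matching lower bounds on the floor. They assume moment or tail bounds on the gradient noise throughout a ball, and with additive noise their floor is positive at every threshold. The floor is known to disappear if the threshold exceeds a uniform bound on the noise \cite{yang,mukherjee}, which in our setting would be of order $\zeta+LD$. It also disappears for mini-batch clipping under strong growth \cite{lobanov}, which forces $\zeta=0$. In FL, \cite{zhang,li} prove stationarity bounds under uniform dissimilarity assumptions, while \cite{khirirat,shulgin} avoid such assumptions by adding error feedback to the algorithm. To our knowledge, the scale $\sqrt{L\zeta D}$ has not been identified before.

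\medskip\noindent\textbf{Lower bounds:} For interpolation problems (all $\zeta_i=0$), \cite{asi22} prove a lower bound of $\Omega(LD^2d/(n\varepsilon))$ under pure DP, and of $\Omega(LD^2/(n\varepsilon))$ under approximate DP in dimension one. Theorem~\ref{thm:minimax} supplies the factor $\sqrt{d\log(1/\delta)}$. It rests on the hardness of privately locating a cluster, which is known up to logarithmic factors \cite{peter}. We prove the version we need by standard means, namely fingerprinting \cite{buv} in its Gaussian form \cite{kamath} and the group privacy argument of \cite{steinke}.

\medskip\noindent\textbf{Proof techniques:} Analyzing local methods through the gradients at the optimum follows \cite{khaled}. The three-point inequality for local steps, and the use of two learning rates, follow \cite{scaffold}. Showing by induction that the iterates stay in a ball follows \cite{gorbunov}, and our supermartingale is in the spirit of \cite{pinelis}. The main new ingredient of the upper bound is Lemma~\ref{lem:clip}.

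\section{Convergence of \texttt{DP-FedAvg} with an Arbitrary Clipping Threshold}
\label{sec:upper}
Algorithm~\ref{alg} is the method analyzed in \cite{das21}. We write the noise as a single Gaussian vector added to the aggregate, as their analysis does.

\begin{algorithm}[htb]
\caption{\texttt{DP-FedAvg} (with clipping)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\w_0$, $K$, $E$, $r$, local and global learning rates $\eta,\beta>0$, threshold $C=\Ch E$.
\FOR{$k=0,\dots,K-1$}
\STATE Form $\mathcal S_k$ by including each client independently with probability $r/n$.
\STATE Each $i\in\mathcal S_k$ takes $E$ gradient steps of size $\eta$ on $f_i$ from $\w_k$, reaches $\w^{(i)}_{k,E}$, and sets $\bm u_k^{(i)}=(\w_k-\w_{k,E}^{(i)})/\eta$.
\STATE $\w_{k+1}=\w_k-\beta\big(\frac1r\sum_{i\in\mathcal S_k}\clip(\bm u_k^{(i)},C)+\bm\xi_k\big)$, where $\bm\xi_k\sim\mathcal N\big(\bm0,\frac{KC^2\rho^2}{d}\mathrm I_d\big)$.
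\ENDFOR
\STATE Return $\wpriv=\w_{\tilde k}$, with $\tilde k$ uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{abadi,bunsteinke}]
\label{thm:dp}
There are absolute constants $q\ge16$ and $c>0$ such that Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP whenever $r=n$ or $\varepsilon<cr^2K/n^2$.
\end{theorem}
\noindent The second case is \cite[Theorem 1]{abadi}. In the first, each average has sensitivity $2C/n$, so the transcript satisfies zero-concentrated DP with parameter $2\varepsilon^2/(q\log(1/\delta))$. For $q\ge16$ this implies $(\varepsilon,\delta)$-DP \cite{bunsteinke}.

The next definition singles out the clients whose clipping can cause harm.

\begin{definition}[\textbf{Exposed Clients and Bias}]
\label{def:bias}
Let $G_i:=\max_{\|\w-\w^*\|\le2D}\|\nabla f_i(\w)\|$ and
\[
\tau:=\min\Big(\frac{\Ch}2,\frac{\Ch^2}{64LD}\Big).
\]
The set of exposed clients is $\cH:=\{i:\zeta_i>\tau\text{ and }G_i>\Ch\}$, and
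\[
b(\Ch):=\Big\|\frac1n\sum_{i\in\cH}\nabla f_i(\w^*)\Big\|+\frac1n\sum_{i\in\cH}\min(\zeta_i,\Ch).
\]
\end{definition}
\noindent The gradients at $\w^*$ sum to zero, and $\zeta_i\le\Ch$ for $i\notin\cH$. Hence
\begin{equation}
\label{eq:b}
b(\Ch)\le\min\Bigg\{\frac2n\sum_{i:\,\zeta_i>\tau}\zeta_i,\ \frac1n\sum_{i=1}^n\min(\zeta_i,\Ch)\Bigg\}.
\end{equation}
Here is the short form of our main result. Appendix~\ref{app:main} gives the full version, which allows any confidence level and a range of learning rates.

\begin{theorem}[\textbf{Excess Loss of \texttt{DP-FedAvg}: Convex Case}]
\label{thm:main}
Let Assumption~\ref{asmp} hold. Fix any $\Ch>0$, $E\ge1$, $\bar b\ge b(\Ch)$ and $p\in[e^{-d},e^{-1}]$. Run Algorithm~\ref{alg} with
\[
K\ge\frac{LD}{\Ch\rho+\bar b},\qquad\beta=\frac{D}{30EK(\Ch\rho+\bar b)},\qquad\eta L(E-1)\le\min\Bigg(\frac12,\sqrt{\frac{LD\rho}{\Ch}}\Bigg),
\]
and with either $r=n$ or $rK\ge\log(1/p)/\rho^2$. Then, with probability at least $1-p$,
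\begin{equation}
\label{eq:main}
\frac1K\sum_{k=0}^{K-1}f(\w_k)-f(\w^*)\le300\Big(1+\frac{2LD}{\Ch}\Big)D\big(\Ch\rho+\bar b\big).
\end{equation}
If $p\le\rho^6$, the right-hand side also bounds $\EE[f(\wpriv)]-f(\w^*)$.
\end{theorem}

\noindent By convexity, \eqref{eq:main} applies to the averaged iterate as well. Choosing the threshold gives a simpler statement, proved in Appendix~\ref{app:simple}.

\begin{theorem}[\textbf{Theorem~\ref{thm:main} with a Tuned Threshold}]
\label{thm:simple}
Let Assumption~\ref{asmp} hold, with $\zeta_i\le z_i$ for some $z_1\ge\dots\ge z_n$. For one of the two choices
\[
\Ch=32LD+2z_{\lceil\rho n\rceil}\qquad\text{or}\qquad\Ch=LD,
\]
and a suitable $\bar b$, the right-hand side of \eqref{eq:main} is $\lesssim\mathcal R(\bm z)$. The choice depends only on $(L,D,\rho,\bm z)$. If $r=n$, then $K=\lceil1/\rho\rceil$ rounds suffice.
\end{theorem}

\noindent These results have the following consequences.

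\medskip\noindent\textbf{(a) Clipping without an error floor:} If $\zeta_i\le\zeta$ for all $i$ and $\Ch\ge\max(2\zeta,8\sqrt{L\zeta D})$, no client is exposed, and the excess loss is $\cO((\Ch+LD)D\rho)$. When $\zeta\ll LD$, all thresholds from $8\sqrt{L\zeta D}$ to $LD$ give the same rate $LD^2\rho$. At the lower end of this range, it is possible that every client is clipped at $\w_0$.

\medskip\noindent\textbf{(b) Effect of initialization and heterogeneity:} Suppose only that $\frac1n\sum_i\zeta_i^j\le\zeta^j$ for some $j>1$. Take $\Ch=32LD+2\zeta\rho^{-1/j}$. Then $\tau\ge\zeta\rho^{-1/j}$, so \eqref{eq:b} gives $b(\Ch)\le2\zeta\rho^{1-1/j}$, and the excess loss is
\begin{equation}
\label{eq:moment}
\cO\big(LD^2\rho+\zeta D\rho^{1-1/j}\big).
\end{equation}
The bounds based on moments of Lipschitz constants give $(LD^2+\zeta D)\rho^{1-1/j}$ here. With $j=2$ and $\bar\Delta:=\frac1n\sum_i\Delta_i^*$, we obtain $\cO(LD^2\rho+D\sqrt{L\bar\Delta\rho})$, with no dependence on $\max_i\Delta_i^*$.

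\medskip\noindent\textbf{(c) Effect of multiple local steps:} In the full theorem, the drift caused by local steps is quadratic in $\eta L(E-1)$, and it vanishes for $E=1$. The corresponding term in \cite{das21} is linear in $\eta LE$, and making it $\cO(\Ch D\rho)$ takes $K\gtrsim L\bar\Delta/(\Ch\rho)^2$ rounds. Theorem~\ref{thm:main} needs only $K\ge LD/(\Ch\rho)$ when $r=n$. If one insists on $\beta=\eta$, as in \cite{das21}, the full theorem needs $K$ of order $\rho^{-3/2}$.

\medskip\noindent\textbf{(d) The Lipschitz case:} If the $f_i$'s are also $G$-Lipschitz, the full theorem with $\Ch=G$ gives $\cO(GD\rho)$, without the factor $1+2LD/\Ch$. More generally, if $\frac1n\sum_iG_i^j\le G^j$, it gives $\cO(GD\rho^{1-1/j})$ with high probability (Appendix~\ref{app:simple}). For smooth losses, this is the better of the two exponents in \cite{das23}, obtained without their growth condition.

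\section{The Critical Clipping Threshold}
\label{sec:critical}
The condition $\Ch\gtrsim\sqrt{L\zeta D}$ may look too strong, since $\Ch>\zeta$ already prevents clipping near $\w^*$. It is in fact necessary.

\begin{theorem}[\textbf{Error Floor below the Critical Threshold}]
\label{thm:floor}
Let $d\ge2$ and $0<\Ch\le\max(\zeta/2,\sqrt{L\zeta D}/10)$. Let $n\ge32\max(1,\Ch/\zeta)$ be a multiple of $8$. There are polynomials $f_i$ of degree at most two, satisfying Assumption~\ref{asmp} and $\max_i\zeta_i\le\zeta$, such that Algorithm~\ref{alg} has
\[
\EE[f(\w_k)]-f(\w^*)\ge\frac{LD^2}{128}\min\Big(1,\frac\zeta{\Ch}\Big)\qquad\text{for all }k.
\]
This holds for all $K,r,\beta$, all $E,\eta$ with $\eta L(E-1)\le\frac12$, and any noise variance, including zero.
\end{theorem}

\subsection{Theoretical Comparison with the Earlier Guarantee}
The threshold $4\sqrt{L\max_i\Delta_i^*}$ of \cite{das21} does not grow with $D$. A variant of the last construction, with every $f_i$ bounded below, shows that it is too small.

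\begin{proposition}
\label{prop:old}
Fix $d\ge2$, $\varepsilon$, $\delta$, $L$, $\Delta>0$ and $\Ch=4\sqrt{L\Delta}$, and fix $D$ so that $LD/\Ch$ is an integer that is at least $700$. Let $n\to\infty$ along the multiples of $64LD/\Ch$, so that $\rho\to0$. There are instances satisfying Assumption~\ref{asmp} with $\max_i\Delta_i^*=\Delta$ for which
\[
\liminf_{n\to\infty}\ \big(\EE[f(\wpriv)]-f(\w^*)\big)\ge2^{-18}\,\Ch D,
\]
whenever $r=n$, $\eta L(E-1)\le\frac12$, $\beta E\le1/L$, $\beta EK=\cO(1/\rho)$ and $K\le\rho^{-\cO(1)}$.
\end{proposition}
\noindent The tuning in \cite[Theorem 2]{das21}, with $E$ and its free constants fixed, meets these conditions. Their bound then tends to zero while the excess loss does not. This does not contradict their theorem, which concerns the surrogate.

\begin{remark}[\textbf{Normalization versus Clipping}]
The authors of \cite{das21} also propose rescaling every update to norm exactly $C$. In the worst case this fails for every $\zeta>0$ and every $C$. Let $x$ be the first coordinate of $\w$. Give half of the clients the loss $-\zeta x$ and the others $\zeta x+\frac L2x^2$, and start at $x_0=D$. The normalized updates have first coordinate $-C$ in the first group and at most $C$ in the second. Thus $\EE[x_k]\ge D$, and $\EE[f(\w_k)]-f(\w^*)\ge LD^2/4$ for all $k$. This is a form of the ``lazy region'' effect described in \cite{bu}.
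\end{remark}

\subsection{Intuitive Explanation of the Scale $\sqrt{L\zeta D}$}
Split a client's gradient into $\nabla f_i(\w^*)$ and the remainder. The first parts cancel across clients, and each remainder pulls the iterate towards $\w^*$. Clipping spoils the cancellation. Measured by the inner product with $\w-\w^*$, the damage is $\cO(\zeta D)$ per clipped client. But a clipped client has a remainder of norm $\gtrsim\Ch$, so by co-coercivity its pull, even after clipping, is $\gtrsim\Ch^2/L$. Each client therefore makes up for its own bias once $\Ch^2\gtrsim L\zeta D$.

This accounting is tight when the remainder is almost orthogonal to $\w-\w^*$. The client is then clipped because of a large sideways component, and its pull towards $\w^*$ is scaled down with it. Theorem~\ref{thm:floor} uses two such clients whose sideways components are mirror images of each other.

\section{Minimax Optimality of \texttt{DP-FedAvg}}
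\label{sec:minimax}
For $z_1\ge\dots\ge z_n\ge0$, let $\mathcal F(\bm z)$ be the set of inputs that satisfy Assumption~\ref{asmp} with $\zeta_i\le z_i$ for all $i$.

\begin{theorem}[\textbf{Minimax Rate for Every Profile}]
\label{thm:minimax}
There is an absolute constant $c_1$ such that, if $n\ge c_1$, $\delta\le n^{-2}$ and $d\ge c_1\log(1/\delta)$, then for all $L,D>0$ and all $\bm z$,
\[
\inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\ \sup_{F\in\mathcal F(\bm z)}\ \big(\EE[f(\mathcal A(F))]-f(\w^*)\big)\asymp\mathcal R(\bm z).
\]
Algorithm~\ref{alg} attains this rate with $r=n$, $K=\lceil1/\rho\rceil$ and any $E$.
\end{theorem}

\noindent To interpret \eqref{eq:rate}, note that privacy hides about $\rho n$ clients. Hiding their curvature costs $LD^2\rho$, and hiding their gradients costs the first sum. The hidden gradients can move the optimum only against the curvature of the other clients, which accounts for the second sum. Taking $z_i=\frac\zeta2(n/\lceil\rho n\rceil)^{1/j}$ for $i\le\lceil\rho n\rceil$ and $z_i=\frac\zeta2$ otherwise shows that \eqref{eq:moment} is optimal whenever it is below the trivial bound $LD^2$.

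Together, our results also give the worst-case error of \texttt{DP-FedAvg} as a function of its threshold.

\begin{corollary}
\label{cor}
In the setting of Theorem~\ref{thm:minimax}, let $8$ divide $n$, let $r=n$, and let $z_i=\zeta>0$ for all $i$. Let $\mathcal E(\Ch)$ be the worst-case expected excess loss of Algorithm~\ref{alg} over $\mathcal F(\bm z)$, minimized over $K,E,\beta,\eta$ with $\eta L(E-1)\le\frac12$. With $C_\star=\max(\zeta,\sqrt{L\zeta D})$,
\[
\mathcal E(\Ch)\asymp
\begin{cases}
LD^2\min\big(1,\ \rho+\zeta/\Ch\big)&\text{if }\Ch\le C_\star/10,\\[2pt]
\min\big(LD^2,\ (\Ch+LD)D\rho\big)&\text{if }\Ch\ge8C_\star.
\end{cases}
\]
\end{corollary}

\section{Conclusion}
We bounded the excess loss of \texttt{DP-FedAvg} on smooth convex objectives for every clipping threshold. The error floor disappears at a threshold of order $\max(\zeta,\sqrt{L\zeta D})$, and a tuned threshold is minimax optimal for every heterogeneity profile.

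Some questions remain. Corollary~\ref{cor} leaves a constant-factor window around $C_\star$. Our tuning needs $L$, $D$ and an upper bound on the bias, and it would be useful to learn these privately. Finally, our bounds show that suitably small local steps do no harm, but they do not show that local steps save communication.

\clearpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\noindent The following notation is used in all the proofs. Put
\[
\theta:=\eta L(E-1),\qquad\gamma:=\beta E,\qquad T:=\gamma K,\qquad\g_i^*:=\nabla f_i(\w^*).
\]
Let $\vv_i(\w)$ be the average of the $E$ gradients that client $i$ computes when it starts from $\w$. Let
\[
\lambda_i(\w):=\min\big(1,\Ch/\|\vv_i(\w)\|\big),\qquad\h_i:=\lambda_i\vv_i,\qquad\h:=\frac1n\sum_i\h_i,
\]
with $\lambda_i=1$ if $\vv_i=\bm0$. Since $\bm u_k^{(i)}=E\vv_i(\w_k)$, the update is
\begin{equation}
\label{eq:update}
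\w_{k+1}=\w_k-\frac\gamma r\sum_{i\in\mathcal S_k}\h_i(\w_k)+\bm W_k,\qquad\bm W_k\sim\mathcal N\Big(\bm0,\frac{\gamma^2K\Ch^2\rho^2}d\mathrm I_d\Big).
\end{equation}
Its conditional mean is $\w_k-\gamma\h(\w_k)$. Finally, let
\[
B_i(\w):=f_i(\w)-f_i(\w^*)-\ip{\g_i^*}{\w-\w^*}\ge0.
\]
Because $\sum_i\g_i^*=\bm0$, we have $\frac1n\sum_iB_i(\w)=f(\w)-f(\w^*)$. The lemmas are collected in Appendix~\ref{app:lemmas}.

\section{Full Version of Theorem~\ref{thm:main} and its Proof}
\label{app:main}
\begin{theorem}[\textbf{Full version of Theorem~\ref{thm:main}}]
\label{thm:full}
Let Assumption~\ref{asmp} hold, and let $\Ch>0$ and $\ell:=\log(1/p)\ge1$. If $r<n$, assume $rK\ge\ell$. Put $b:=b(\Ch)$, $\cI:=\{i:\zeta_i\le\Ch\}$, $\Gamma:=1+2LD/\Ch$, and
\[
\bar\rho^2:=\rho^2\Big(1+\frac\ell d\Big)+\frac{\ell\,\one(r<n)}{rK},\qquad
\nu:=\frac{\theta^2}{LDn}\sum_{i\in\cI}\zeta_i^2,\qquad
P(\w):=\frac1n\sum_{i\in\cI}\lambda_i(\w)B_i(\w).
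\]
Suppose that
\begin{equation}
\label{eq:cond}
\theta\le\frac12,\qquad\gamma\le\frac1{20L},\qquad T(\Ch\bar\rho+b+\nu)\le\frac D{10}.
\end{equation}
Then, with probability at least $1-p$, we have $\|\w_k-\w^*\|\le2D$ for all $k\le K$, and
\begin{equation}
\label{eq:full}
\frac1K\sum_{k<K}P(\w_k)\le\frac{8D^2}T,\qquad\frac1K\sum_{k<K}f(\w_k)-f(\w^*)\le\frac{9\Gamma D^2}T.
\end{equation}
If $p\le\rho^6$, then also $\EE[f(\wpriv)]-f(\w^*)\le10\Gamma D^2/T$.
\end{theorem}

\noindent Under the choices in Theorem~\ref{thm:main}, we have $\gamma\le1/(30L)$, $\bar\rho\le\sqrt3\rho$ and $\nu\le\theta^2\Ch^2/(LD)\le\Ch\rho$. So $\Ch\bar\rho+b+\nu\le3(\Ch\rho+\bar b)=D/(10T)$, and Theorem~\ref{thm:main} follows.

\begin{proof}
We track the potential $\Phi(\x):=\sqrt{\|\x\|^2+D^2}$ along $\x_k:=\w_k-\w^*$.

\medskip\noindent\textbf{Step 1: the mean update.} Fix $\w$ such that $\x:=\w-\w^*$ satisfies $\Phi(\x)\le2D$, and omit the argument $\w$. Every client outside $\cH$ belongs to $\cI$. Using $\sum_i\g_i^*=\bm0$, we can write
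\[
\h=\frac1n\sum_{i\in\cI}(\h_i-\g_i^*)+\bm b,\qquad
\bm b:=-\frac1n\sum_{i\in\cH}\g_i^*+\frac1n\sum_{i\in\cH\cap\cI}\g_i^*+\frac1n\sum_{i\notin\cI}\h_i.
\]
By Definition~\ref{def:bias}, $\|\bm b\|\le b$ and $\frac1n\sum_{i\in\cH\cap\cI}\zeta_i\le b$. Summing Lemma~\ref{lem:clip} over $\cI$, and using Jensen's inequality for the second bound, gives
\[
\ip\h\x\ge\frac P2-\frac{D\nu}2-2b\|\x\|,\qquad\|\h\|^2\le10LP+2LD\nu+2b^2.
\]
By \eqref{eq:cond}, $\gamma L\le1/20$ and $\gamma b\le D$. Therefore
\[
\|\x-\gamma\h\|^2-\|\x\|^2\le-\frac\gamma2P+1.1\gamma D\nu+4\gamma b\|\x\|+2\gamma bD.
\]
By concavity of the square root, $\Phi(\x-\gamma\h)-\Phi(\x)$ is at most the left-hand side divided by $2\Phi(\x)$. Since $\max(D,\|\x\|)\le\Phi(\x)\le2D$, we get
\begin{equation}
\label{eq:drift}
\Phi(\x-\gamma\h)-\Phi(\x)\le-\frac{\gamma P}{8D}+3\gamma(b+\nu).
\end{equation}

\noindent\textbf{Step 2: sampling and privacy noise.} Let $\x_k^+:=\x_k-\gamma\h(\w_k)$. By \eqref{eq:update},
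\[
\x_{k+1}=\x_k^++\sum_{i=1}^n\bm Z_{k,i}+\bm W_k,\qquad\bm Z_{k,i}:=\gamma\Big(\frac1n-\frac{\one(i\in\mathcal S_k)}r\Big)\h_i(\w_k).
\]
Given the past, these $n+1$ perturbations are independent and have mean zero. If $r=n$, the $\bm Z_{k,i}$ vanish. Otherwise $\|\bm Z_{k,i}\|\le\gamma\Ch/r$, and their conditional second moments sum to at most $\gamma^2\Ch^2/r$.

Set $\omega:=4\ell/D$. If $r<n$, then $\ell/(rK)\le\sqrt{\ell/(rK)}\le\bar\rho$, and so $\omega\gamma\Ch/r\le4T\Ch\bar\rho/D\le1$. We may thus apply Lemma~\ref{lem:mgf} to one perturbation at a time. This shows that the conditional expectation of $\exp(\omega[\Phi(\x_{k+1})-\Phi(\x_k^+)])$ is at most $e^{\omega V/K}$, where
\[
V:=\frac{T^2\Ch^2}D\Big[\rho^2\Big(\frac12+\frac{2\ell}d\Big)+\frac{\one(r<n)}{rK}\Big(\frac12+4\ell\Big)\Big]\le\frac{9T^2\Ch^2\bar\rho^2}{2D}\le T\Ch\bar\rho.
\]
Let $M_k:=\sum_{t<k}[\Phi(\x_{t+1})-\Phi(\x_t^+)]$. Then $\exp(\omega M_k-\omega Vk/K)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it stays below $e^\ell$ with probability at least $1-p$. On this event,
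\begin{equation}
\label{eq:good}
M_k\le\frac D4+T\Ch\bar\rho\qquad\text{for all }k\le K.
\end{equation}

\noindent\textbf{Step 3: induction.} Assume \eqref{eq:good}. We have $\Phi(\x_0)\le\sqrt2D$. If $\Phi(\x_t)\le2D$ for all $t<k$, then \eqref{eq:drift}, \eqref{eq:good} and \eqref{eq:cond} give
\[
\Phi(\x_k)+\frac\gamma{8D}\sum_{t<k}P(\w_t)\le\sqrt2D+\frac D4+3T(\Ch\bar\rho+b+\nu)\le\Big(\sqrt2+\frac14+\frac3{10}\Big)D<2D.
\]
As $P\ge0$, the induction continues up to $k=K$. Since $\Phi(\x_K)\ge D$, the first bound in \eqref{eq:full} follows.

\medskip\noindent\textbf{Step 4: the excess loss.} Let $\|\w-\w^*\|\le2D$. For $i\in\cI$, Lemma~\ref{lem:local} gives $\|\vv_i\|\le\|\nabla f_i(\w)\|\le\Ch+2LD$, so $\lambda_i\ge1/\Gamma$. At most $nb/\Ch$ clients lie outside $\cI$, and each has $B_i\le2LD^2$ by smoothness. Hence
\[
f(\w)-f(\w^*)\le\Gamma P(\w)+\frac{2LD^2b}{\Ch}\le\Gamma\big(P(\w)+Db\big).
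\]
As $b\le D/(10T)$, the second bound in \eqref{eq:full} follows.

\medskip\noindent\textbf{Step 5: expectation.} By \eqref{eq:update}, $\|\x_k\|\le D+\frac{\gamma\Ch}r\sum_{t<k}|\mathcal S_t|+\|\sum_{t<k}\bm W_t\|$ always holds. The binomial and Gaussian fourth moments satisfy $\EE|\mathcal S_t|^4\le15r^4$ and $\EE\|\sum_{t<k}\bm W_t\|^4\le3(T\Ch\rho)^4$. Since $T\Ch\le D/(10\rho)$, Minkowski's inequality gives
\[
(\EE\|\x_k\|^4)^{1/4}\le D+2T\Ch+2T\Ch\rho\le2D/\rho.
\]
Let $Q:=\frac1K\sum_{k<K}f(\w_k)-f(\w^*)$. Then $0\le Q\le\frac L{2K}\sum_{k<K}\|\x_k\|^2$, so $(\EE Q^2)^{1/2}\le2LD^2/\rho^2$. By Cauchy--Schwarz, the failure of \eqref{eq:good} contributes at most $2LD^2\sqrt p/\rho^2\le2LD^2\rho\le\Gamma D^2/T$ to $\EE Q$. Finally, $\EE Q=\EE[f(\wpriv)]-f(\w^*)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:simple}, and the Lipschitz Case}
\label{app:simple}
\begin{proof}[Proof of Theorem~\ref{thm:simple}]
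Let $m:=\lceil\rho n\rceil$, $A_1:=\frac1n\sum_{i\le m}z_i$ and $A_2:=\frac1n\sum_i\min(z_i,LD)$.

If $\Ch=32LD+2z_m$, then $\tau=\Ch/2\ge z_m$, so \eqref{eq:b} allows $\bar b=2A_1$. Also $z_m\rho\le A_1$. Hence \eqref{eq:main} is $\lesssim LD^2\rho+DA_1$.

If $\Ch=LD$, then \eqref{eq:b} allows $\bar b=A_2$, and \eqref{eq:main} is $\lesssim LD^2\rho+DA_2$.

We take the better choice. In both cases $LD/(\Ch\rho+\bar b)\le1/\rho$.
\end{proof}

\noindent\textbf{The Lipschitz case.} Suppose $\frac1n\sum_iG_i^j\le G^j$, and take $\Ch=G\rho^{-1/j}$. Then $\frac1n\sum_{i:G_i>\Ch}G_i\le G^j/\Ch^{j-1}=\Ch\rho$. The same bound holds trivially with $\Ch=G$ if $\max_iG_i\le G$. As $\zeta_i\le G_i$, we can use the tuning of Theorem~\ref{thm:main} with $\bar b=2\Ch\rho$.

Let $\|\w-\w^*\|\le2D$. A client with $G_i\le\Ch$ lies in $\cI$ and has $\lambda_i=1$. Every client has $B_i\le\ip{\nabla f_i(\w)-\g_i^*}{\w-\w^*}\le4DG_i$. Thus $f(\w)-f(\w^*)\le P(\w)+4D\Ch\rho$, and the first bound in \eqref{eq:full} gives an excess loss $\lesssim D\Ch\rho$.

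\section{Proofs of Theorem~\ref{thm:floor} and Proposition~\ref{prop:old}}
In this section, $x$ and $y$ are the first two coordinates of $\w$, and $x_k$ is the first coordinate of $\w_k$. Both constructions have $\w^*=\bm0$ and $\w_0=D\e_1$.

We use the following observation. Let $a,\kappa>0$, and fix a sign. Suppose every gradient of $f_i$ has the form $s\e_1+t(\kappa\e_1\pm\e_2)$ with $s\le a$. Then so does $\vv_i$. The second coordinate of $\h_i$ has absolute value at most $\Ch$, and hence
\begin{equation}
\label{eq:side}
\ip{\h_i}{\e_1}\le\lambda_ia+\kappa\Ch.
\end{equation}
Note also that $\|\vv_i(\w)\|\ge\frac34\|\nabla f_i(\w)\|$ by Lemma~\ref{lem:local}.

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $a:=\min(\zeta,2\Ch)$, $\kappa:=a/(4\Ch)\le\frac12$ and $n_0:=\lfloor na/(32\Ch)\rfloor$. The assumption on $n$ gives $na/(64\Ch)\le n_0\le n/16$. Assign the losses as follows:
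\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
clients&$n/8$ for each sign&$n/2$&$n_0$&the rest\\\hline
loss&$ax+\frac L4(\kappa x\pm y)^2$&$-\frac a2x$&$\frac L2x^2$&$0$
\end{tabular}
\end{center}
All of them are convex and $L$-smooth. The linear terms cancel, so $\w^*=\bm0$ is a minimizer, $\zeta_i\le a\le\zeta$, and $f(\w)-f(\w^*)\ge\frac{n_0L}{2n}x^2$.

We claim that $\ip{\h(\w)}{\e_1}\le0$ whenever $x\ge D/2$. The second group is never clipped and contributes $-a/4$. The third contributes at most $n_0\Ch/n\le a/32$. So it suffices to show that the first group contributes at most $7a/32$.

\smallskip\noindent\textbf{Case 1:} $\zeta\ge2\Ch$. Here $a=2\Ch$, and the contribution is at most $\Ch/4=a/8$.

\smallskip\noindent\textbf{Case 2:} $\zeta<2\Ch$. Here $a=\zeta$, and the hypothesis on $\Ch$ forces $100\Ch^2\le LaD$. For at least one sign we have $\kappa x\pm y\ge\kappa D/2$. For clients with that sign, the second coordinate of the gradient shows that
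\[
\|\vv_i\|\ge\frac34\cdot\frac{L\kappa D}4=\frac{3LaD}{64\Ch}\ge4\Ch,
\]
so $\lambda_i\le\frac14$. By \eqref{eq:side}, the contribution is at most $\frac18(a+\frac a4+2\kappa\Ch)=\frac{7a}{32}$.

\smallskip This proves the claim. By Jensen's inequality,
\[
\EE\big[(x_{k+1}-D/2)_+\,\big|\,\w_k\big]\ge\big(x_k-\gamma\ip{\h(\w_k)}{\e_1}-D/2\big)_+\ge(x_k-D/2)_+.
\]
The last step uses the claim if $x_k\ge D/2$, and is trivial otherwise. Thus $\EE(x_k-D/2)_+\ge D/2$ for all $k$. Since $x^2\ge2D(x-D/2)_+$, we get $\EE x_k^2\ge D^2$. The expected excess loss is therefore at least $n_0LD^2/(2n)\ge aLD^2/(128\Ch)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Let $a:=\Ch/4=\sqrt{L\Delta}$, $\kappa:=1/16$ and $\phi:=\Ch/(64LD)$. Define convex functions $\psi,\chi$ on $\R$ by $\psi(0)=\chi(0)=0$ and
\[
\psi'(x)=\min\big(a,(a+Lx/2)_+\big),\qquad\chi'(x)=-\big(4\phi a-L(x-2D)_+\big)_+.
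\]
For each sign, give $\phi n$ clients the loss $\psi(x)+\frac L8(\kappa x\pm y)^2$. Give $n/2$ clients the loss $\chi(x)$, and give the rest the loss $0$. All these losses are convex and $L$-smooth, and their gradients at $\bm0$ sum to zero. The first group has $\Delta_i^*=a^2/L=\Delta$, and the second has $\Delta_i^*=8\phi aD+8\phi^2a^2/L\le\Delta$. Keeping only the quadratic terms in $\frac1n\sum_iB_i$, we get
\[
f(\w)-f(\bm0)\ge\frac{\phi L\kappa^2x^2}4\ge2^{-18}\Ch D\qquad\text{if }x\ge D/2.
\]
It remains to show that $\PP(\min_{k\le K}x_k<D/2)\to0$.

Let $D/2\le x\le D$. For one of the two signs, $\|\vv_i\|\ge\frac34\cdot\frac{L\kappa D}8\ge4\Ch$. The local iterates of the second group move by at most $4\phi a\,\eta(E-1)\le D$, so these clients have $\h_i=-4\phi a\e_1$. By \eqref{eq:side},
\[
\ip{\h(\w)}{\e_1}\le\phi\Big(a+\frac a4+2\kappa\Ch\Big)-2\phi a=-\mu,\qquad\mu:=\frac{\phi a}4.
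\]
Suppose $k$ is the first index with $x_k<D/2$, and let $k-t$ be the last earlier index with $x_{k-t}\ge D$. The iterates strictly between them have first coordinate in $[D/2,D)$. So the noiseless parts of these $t$ steps add up, in the first coordinate, to at least $(t-1)\gamma\mu-\gamma\Ch\ge t\gamma\mu-D/4$. Here we used $\gamma(\mu+\Ch)\le2\Ch/L\le D/4$. The first coordinate of $\bm W_{k-t}+\dots+\bm W_{k-1}$ must then be below $-(D/4+t\gamma\mu)$.

For fixed $(k,t)$, this coordinate is a centered Gaussian with variance $t\gamma T\Ch^2\rho^2/d$. Also $(D/4+t\gamma\mu)^2\ge Dt\gamma\mu$. A union bound over $(k,t)$ gives
\[
\PP\Big(\min_{k\le K}x_k<D/2\Big)\le K^2\exp\Big(-\frac{D\mu d}{2T\Ch^2\rho^2}\Big).
\]
This tends to zero, because $T=\cO(1/\rho)$ and $K\le\rho^{-\cO(1)}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
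We may take $c_1\ge32$. Then $d\ge6\log n$ and $\rho\ge1/n$, so $p:=e^{-d}\le\rho^6$. The upper bound follows from Theorems~\ref{thm:main} and~\ref{thm:simple}.

For the lower bound, translate so that $\w_0=\bm0$. Let $m:=\lceil\rho n\rceil$ and $m_0:=\lfloor c_0\sqrt{d\log(1/\delta)}/\varepsilon\rfloor$, with $c_0$ from Lemma~\ref{lem:hard}. If $c_1$ is large enough, then $m_0\ge1$, and $c_2m\le m_0\le m$ for an absolute constant $c_2\in(0,1]$.

We describe two ways of turning points $\bm Y_1,\dots,\bm Y_{m_0}\in\R^d$ into an input $F$ of convex $L$-smooth functions. In both, $\bm Y_i$ affects only $f_i$. If $\mathcal A$ is $(\varepsilon,\delta)$-DP, then so is the map $\mathcal M(\bm Y):=3\mathcal A(F)/D$. For each construction, Lemma~\ref{lem:hard} provides $\bm\mu$ and $\bm Y$ such that
\begin{equation}
\label{eq:miss}
\|\bm\mu\|\le2,\qquad\max_i\|\bm Y_i-\bm\mu\|\le\frac1{100},\qquad\PP\Big(\Big\|\mathcal A(F)-\frac{D\bm\mu}3\Big\|>\frac D{60}\Big)\ge\frac13.
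\end{equation}

\noindent\textbf{Construction 1: hidden curvature.} Let $H(t):=Lt^2/2$ for $0\le t\le D$, and $H(t):=LD(t-D/2)$ for $t>D$. Let $\mathcal B_i$ be the closed ball with center $D\bm Y_i/3$ and radius $D/300$. Put $f_i(\w):=H(\dist(\w,\mathcal B_i))$ for $i\le m_0$, and $f_i:=0$ otherwise. Each nonzero $f_i$ is a Moreau envelope of $LD\dist(\cdot,\mathcal B_i)$, and is convex, $L$-smooth and $LD$-Lipschitz.

Under \eqref{eq:miss}, the point $\w^*=D\bm\mu/3$ lies in every $\mathcal B_i$. So all $\zeta_i=0$, and $F\in\mathcal F(\bm z)$. On the event in \eqref{eq:miss}, the output is at distance at least $D/60-2D/300=D/100$ from every $\mathcal B_i$. The expected excess loss is thus $\gtrsim m_0LD^2/n\gtrsim LD^2\rho$.

\medskip\noindent\textbf{Construction 2: hidden gradients.} Let
\[
S:=\min\Big\{\sum_{i\le m_0}z_i,\ \sum_{i>m_0}\min(z_i,LD)\Big\}.
\]
We show that the expected excess loss can be $\gtrsim SD/n$, and may assume $S>0$. Choose $\alpha_i\in[0,z_i]$ for $i\le m_0$ and $\alpha_i\in[0,\min(z_i,LD)]$ for $i>m_0$, so that each of the two groups sums to $S$. Put
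\[
f_i(\w):=-\frac{\alpha_i}3\ip{\bm Y_i}\w\quad(i\le m_0),\qquad f_i(\w):=\frac{\alpha_i}{2D}\|\w\|^2\quad(i>m_0).
\]
These functions are convex and $L$-smooth. With $\bar{\bm Y}:=\sum_{i\le m_0}\alpha_i\bm Y_i/S$, the minimizer is $\w^*=D\bar{\bm Y}/3$, and $f(\w)-f(\w^*)=\frac S{2nD}\|\w-\w^*\|^2$.

Under \eqref{eq:miss}, all $\|\bm Y_i\|\le3$. So $\|\w^*\|\le D$ and $\zeta_i\le\alpha_i\le z_i$, which means $F\in\mathcal F(\bm z)$. On the event in \eqref{eq:miss}, the output is at distance at least $D/60-D/300=D/75$ from $\w^*$. The expected excess loss is thus $\gtrsim SD/n$.

\medskip Since $\bm z$ is sorted, $\sum_{i\le m_0}z_i\ge c_2\sum_{i\le m}z_i$. Therefore
\[
m_0LD+S\ge c_2\min\Big\{\sum_{i\le m}z_i,\ \sum_{i=1}^n\min(z_i,LD)\Big\},
\]
and the larger of the two lower bounds is $\gtrsim\mathcal R(\bm z)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Taking $K=1$ returns $\w_0$, so $\mathcal E(\Ch)\le LD^2/2$. Theorem~\ref{thm:minimax} gives $\mathcal E(\Ch)\gtrsim LD^2\rho$. As in the previous proof, Theorem~\ref{thm:main} holds in expectation.

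\smallskip\noindent\textbf{Case 1:} $\Ch\le C_\star/10$. If $\Ch\le LD$, the upper bound is Theorem~\ref{thm:main} with $\bar b=\zeta$. If $\Ch>LD$, then $C_\star=\zeta\ge\Ch$, and the trivial upper bound suffices. For the lower bound, Theorem~\ref{thm:floor} applies unless $\zeta/\Ch<32/n$. In that event $\zeta/\Ch\lesssim\rho$, and there is nothing more to prove.

\smallskip\noindent\textbf{Case 2:} $\Ch\ge8C_\star$. The upper bound is Theorem~\ref{thm:main} with $\bar b=0$. For the lower bound, we may assume $\Ch>LD$. Put $\rho':=\min(1,\Ch\rho/(LD))$ and $\varepsilon':=\varepsilon\rho/\rho'\le1$. On $LD$-Lipschitz inputs, $\|\vv_i\|\le LD$, and the noise variance is at least $K(ELD)^2\rho'^2/d$. By Theorem~\ref{thm:dp}, the algorithm is $(\varepsilon',\delta)$-DP on such inputs. Construction 1 uses only such inputs, so it gives $\mathcal E(\Ch)\gtrsim LD^2\rho'$.
\end{proof}

\section{Lemmas and Facts used in the Proofs}
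\label{app:lemmas}
In Lemmas~\ref{lem:local} and~\ref{lem:clip}, Assumption~\ref{asmp} holds and $\theta\le\frac12$. We fix $i$ and $\w$, and write $\x:=\w-\w^*$ and $\g:=\nabla f_i(\w)$.

\begin{lemma}
\label{lem:local}
We have $\|\vv_i\|\le\|\g\|$ and $\|\vv_i-\g\|\le\frac\theta2\|\g\|$. Moreover,
\[
\ip{\vv_i-\g_i^*}\x\ge\frac34B_i-\frac{\theta^2\zeta_i^2}{2L},\qquad\|\vv_i-\g_i^*\|^2\le5LB_i+\theta^2\zeta_i^2.
\]
\end{lemma}
\begin{proof}
Let $\bm y_0=\w,\bm y_1,\dots,\bm y_{E-1}$ be the local iterates, and let $\bm d_t:=\nabla f_i(\bm y_t)$. If $E\ge2$, then $\eta L\le\frac12$, and co-coercivity (Fact~\ref{fact:smooth}) gives, as in \cite[Lemma 3]{das21},
\[
\|\bm d_{t+1}\|^2\le\|\bm d_t\|^2-\Big(\frac2{\eta L}-1\Big)\|\bm d_{t+1}-\bm d_t\|^2\le\|\bm d_t\|^2.
\]
So $\|\bm d_t\|\le\|\g\|$, $\|\bm y_t-\w\|\le\eta t\|\g\|$ and $\|\bm d_t-\g\|\le\eta Lt\|\g\|$. Averaging over $t$ proves the first two claims.

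By Fact~\ref{fact:smooth}, $\|\g-\g_i^*\|^2\le2LB_i$, and hence $\|\g\|^2\le2\zeta_i^2+4LB_i$. Smoothness between $\bm y_t$ and $\w$, together with convexity between $\bm y_t$ and $\w^*$, gives
\[
\ip{\bm d_t}\x\ge f_i(\w)-f_i(\w^*)-\frac L2\|\bm y_t-\w\|^2.
\]
We average this and use $\frac1E\sum_{t<E}t^2\le(E-1)^2/2$ to get
\[
\ip{\vv_i-\g_i^*}\x\ge B_i-\frac{\theta^2}{4L}\|\g\|^2\ge(1-\theta^2)B_i-\frac{\theta^2\zeta_i^2}{2L}.
\]
Finally, $\|\vv_i-\g_i^*\|^2\le2\|\g-\g_i^*\|^2+\frac{\theta^2}2\|\g\|^2\le(4+2\theta^2)LB_i+\theta^2\zeta_i^2$.
\end{proof}

\begin{lemma}
\label{lem:clip}
If $\zeta_i\le\Ch$ and $\|\x\|\le2D$, then
\begin{align*}
\ip{\h_i-\g_i^*}\x&\ge\frac12\lambda_iB_i-\frac{\theta^2\zeta_i^2}{2L}-\one(i\in\cH)\,\zeta_i\|\x\|,\\
\|\h_i-\g_i^*\|^2&\le5L\lambda_iB_i+\theta^2\zeta_i^2.
\end{align*}
\end{lemma}
\begin{proof}
Write $\h_i-\g_i^*=\lambda_i(\vv_i-\g_i^*)-(1-\lambda_i)\g_i^*$. By Lemma~\ref{lem:local},
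\[
\ip{\h_i-\g_i^*}\x\ge\frac34\lambda_iB_i-\frac{\theta^2\zeta_i^2}{2L}-(1-\lambda_i)\zeta_i\|\x\|.
\]
This proves the first claim if $i\in\cH$ or $\lambda_i=1$. Otherwise $G_i\ge\|\g\|\ge\|\vv_i\|>\Ch$, and $i\notin\cH$ forces $\zeta_i\le\tau$. In particular $\|\g-\g_i^*\|\ge\|\g\|/2$. By Fact~\ref{fact:smooth},
\[
\lambda_iB_i\ge\frac{\Ch}{\|\g\|}\cdot\frac{\|\g\|^2}{8L}\ge\frac{\Ch^2}{8L}\ge8D\tau\ge4\zeta_i\|\x\|,
\]
and the first claim follows again.

For the second claim, expanding the square gives
\[
\|\h_i-\g_i^*\|^2=\lambda_i\|\vv_i-\g_i^*\|^2+(1-\lambda_i)\big(\zeta_i^2-\lambda_i\|\vv_i\|^2\big).
\]
If $\lambda_i<1$, then $\lambda_i\|\vv_i\|^2=\Ch\|\vv_i\|\ge\zeta_i^2$. So the last term is never positive, and Lemma~\ref{lem:local} finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:mgf}
Let $\Phi(\x)=\sqrt{\|\x\|^2+D^2}$, and fix $\x\in\R^d$ and $\omega>0$. For a random vector $\bm Z$ with mean zero, put $X:=\Phi(\x+\bm Z)-\Phi(\x)$.

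\textup{(i)} If $\omega\|\bm Z\|\le1$ almost surely, then $\log\EE e^{\omega X}\le(\frac\omega{2D}+\omega^2)\EE\|\bm Z\|^2$.

\textup{(ii)} If $\bm Z\sim\mathcal N(\bm0,s^2\mathrm I_d)$, then $\log\EE e^{\omega X}\le(\frac{\omega d}{2D}+\frac{\omega^2}2)s^2$.
\end{lemma}
\begin{proof}
The function $\Phi$ is $1$-Lipschitz and $(1/D)$-smooth. So $|X|\le\|\bm Z\|$ and $\EE X\le\EE\|\bm Z\|^2/(2D)$. Part (i) follows from $e^u\le1+u+u^2$ for $|u|\le1$. Part (ii) follows from Fact~\ref{fact:gauss}.
\end{proof}

\begin{lemma}
\label{lem:hard}
There are absolute constants $c_0\in(0,\frac14]$ and $c_1$ with the following property. Let $n\ge c_1$, $\delta\le n^{-2}$, $d\ge c_1\log(1/\delta)$ and $1\le m_0\le\min(n,c_0\sqrt{d\log(1/\delta)}/\varepsilon)$. For every $(\varepsilon,\delta)$-DP map $\mathcal M:(\R^d)^{m_0}\to\R^d$, there exist $\bm\mu$ and $\bm Y$ such that
\[
\|\bm\mu\|\le2,\qquad\max_i\|\bm Y_i-\bm\mu\|\le\frac1{100},\qquad\PP\Big(\|\mathcal M(\bm Y)-\bm\mu\|>\frac1{20}\Big)\ge\frac13.
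\]
\end{lemma}
\begin{proof}
Let $\Lambda:=\frac14\log(1/\delta)$, which is at least $1$ for large $c_1$, and let $s:=1/200$. Split $\{1,\dots,m_0\}$ into $J$ blocks of sizes $n_j\le\lfloor\Lambda/\varepsilon\rfloor$, with
\[
J\le1+2m_0\varepsilon/\Lambda\le1+4c_0\sqrt{d/\Lambda}.
\]
Draw $\bm\mu,\bm N_1,\dots,\bm N_J$ independently from $\mathcal N(\bm0,\mathrm I_d/d)$. Put $\bm X_j:=\bm\mu+s\bm N_j$, and set $\bm Y_i:=\bm X_j$ for every $i$ in block $j$. Let $\bm U:=\mathcal M(\bm Y)/\|\mathcal M(\bm Y)\|$, with $\bm U:=\bm0$ if the output is zero. For $\bm N\sim\mathcal N(\bm0,\mathrm I_d/d)$, we will use
\begin{equation}
\label{eq:norm}
\EE\big|\|\bm N\|-1\big|\le\EE\big|\|\bm N\|^2-1\big|\le\sqrt{2/d},\qquad\PP(\|\bm N\|>2)\le e^{-d/2},
\end{equation}
where the second bound comes from Fact~\ref{fact:gauss}.

The posterior mean of $\bm\mu$ given the $\bm X_j$'s is $\sum_j\bm X_j/(J+s^2)$. Thus $\EE\ip{\bm U}{\sum_j\bm X_j}=(J+s^2)\EE\ip{\bm U}{\bm\mu}$, which rearranges to
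\begin{equation}
\label{eq:finger}
s\,\EE\ip{\bm U}{\bm\mu}=\sum_{j=1}^J\EE\ip{\bm U}{\bm N_j}.
\end{equation}
Let $\bm U'$ be the normalized output when block $j$ is replaced by zeros. It is independent of $\bm N_j$. For a block, group privacy holds with parameters $\Lambda$ and $n_je^\Lambda\delta=n_j\delta^{3/4}$. Applying it conditionally on all the Gaussian vectors gives, for $t\ge0$,
\[
\PP(\ip{\bm U}{\bm N_j}>t)\le e^\Lambda\PP(\ip{\bm U'}{\bm N_j}>t)+n_j\delta^{3/4}\le e^{\Lambda-dt^2/2}+n_j\delta^{3/4}.
\]
We integrate this over $t\in[0,2]$, using the trivial bound $1$ for $t\le\sqrt{2\Lambda/d}$. For $t>2$ we use $\ip{\bm U}{\bm N_j}\le\|\bm N_j\|$ and \eqref{eq:norm}. The result is
\[
\EE\ip{\bm U}{\bm N_j}\le\sqrt{\frac{2\Lambda}d}+\sqrt{\frac\pi{2d}}+2n_j\delta^{3/4}+\sqrt{\frac2d}\le5\sqrt{\frac\Lambda d}+2n_j\delta^{3/4}.
\]
By \eqref{eq:finger}, $s\,\EE\ip{\bm U}{\bm\mu}\le5\sqrt{\Lambda/d}+20c_0+2/\sqrt n$. For $c_0$ small and $c_1$ large, this gives $\EE\ip{\bm U}{\bm\mu}\le1/20$.

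Let $A$ be the event $\|\mathcal M(\bm Y)-\bm\mu\|>1/20$. Outside $A$, we have $\ip{\bm U}{\bm\mu}\ge\|\mathcal M(\bm Y)\|-\frac1{20}\ge\|\bm\mu\|-\frac1{10}$. On $A$, we have $\ip{\bm U}{\bm\mu}\ge-\|\bm\mu\|$. In both cases,
\[
\ip{\bm U}{\bm\mu}\ge\frac9{10}-2\cdot\one(A)-\big|\|\bm\mu\|-1\big|.
\]
Taking expectations gives $\PP(A)\ge2/5$ once $\sqrt{2/d}\le1/20$. By \eqref{eq:norm}, the probability that one of $\bm\mu,\bm N_1,\dots,\bm N_J$ has norm above $2$ is at most $(2+\sqrt d)e^{-d/2}\le1/15$. So with probability at least $1/3$, the event $A$ occurs and both norm constraints in the statement hold. Some realization of $(\bm\mu,\bm Y)$ that satisfies these constraints therefore gives $A$ conditional probability at least $1/3$.
\end{proof}

\begin{fact}[{\cite[Theorem 2.1.5]{nesterov}}]
\label{fact:smooth}
If $\varphi:\R^d\to\R$ is convex and $L$-smooth, then for all $\bm a,\bm a'$,
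\[
\frac1{2L}\|\nabla\varphi(\bm a)-\nabla\varphi(\bm a')\|^2\le\varphi(\bm a)-\varphi(\bm a')-\ip{\nabla\varphi(\bm a')}{\bm a-\bm a'}\le\frac L2\|\bm a-\bm a'\|^2.
\]
Consequently, $\ip{\nabla\varphi(\bm a)-\nabla\varphi(\bm a')}{\bm a-\bm a'}\ge\frac1L\|\nabla\varphi(\bm a)-\nabla\varphi(\bm a')\|^2$ (co-coercivity).
\end{fact}

\begin{fact}[{\cite[Theorems 5.5 and 5.6]{blm}}]
\label{fact:gauss}
Let $\varphi$ be $1$-Lipschitz, $\bm Z\sim\mathcal N(\bm0,s^2\mathrm I_d)$ and $X:=\varphi(\bm Z)-\EE\varphi(\bm Z)$. Then $\EE e^{\omega X}\le e^{\omega^2s^2/2}$ for all $\omega$, and $\PP(X>t)\le e^{-t^2/(2s^2)}$ for all $t>0$.
\end{fact}

\end{document}
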